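# Minimax rates for a projection of the probability of causation when the risk under exposure can vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Under monotonicity, the probability of causation (PC) equals one minus a ratio of two outcome regressions. Influence-function-based estimators of its projection divide by the risk under exposure, $\mu_1$, which no causal assumption keeps away from zero. We determine what this costs in a randomized trial with $d$ covariates whose density is bounded above and below. Suppose that both regressions are $s$-smooth, that $\mu_1$ satisfies a local comparability condition (automatic for $s\le1$), and that $P\{\mu_1(X)\le t\}\le Lt^\kappa$, with $0<\kappa<d/s$ and $L$ large enough. We prove that every estimator of a coefficient of a linear projection has worst-case error at least of order

$$n^{-1/2}+n^{-4s/(4s+d)}+\{n^{s}(\log n)^{s+2d}\}^{-\kappa/(s+d)} .$$

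We attain this rate, including the logarithm, when $s>d/2$, and for every $s$ when the covariate distribution is known. If $d/2<s<d$ and $1<\kappa<(s+d)/(2s)$, the efficiency bound is finite and the nuisance functions can be estimated faster than $n^{-1/4}$. Yet every estimator then fails to be $\sqrt n$-consistent at some fixed distribution.

## 1 Introduction

The probability of causation is the chance that an exposed person who suffered an outcome would have been spared without the exposure. For a binary exposure $A$, a binary outcome $Y$ and covariates $X$, it is

$$PC(x)=P(Y^0=0\mid Y=1,A=1,X=x),$$

where $Y^0$ is the potential outcome under no exposure. Under standard assumptions it equals $\gamma(x)=1-\mu_0(x)/\mu_1(x)$, where $\mu_a(x)=E(Y\mid X=x,A=a)$.

Cuellar and Kennedy (2018) proposed summarizing $\gamma$ by its projection onto a working model. Their estimator is asymptotically normal when the nuisance functions are estimated faster than $n^{-1/4}$. They assume positivity of the exposure, but their remainder bound also needs $\mu_1$ to stay away from zero. That is a different requirement, and randomization cannot secure it. A population may contain groups who almost never fall ill even when exposed, and a projection with a fixed weight still counts those groups.

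In this article we ask how far the requirement can be relaxed. There is reason for optimism. Monotonicity keeps $\gamma$ between zero and one however small $\mu_1$ is, and the efficiency bound is finite as soon as $E\{1/\mu_1(X)\}$ is. One might therefore expect this moment condition, together with the usual nuisance rates, to be enough.

Our main contribution is to show that it is not, and to find the rate that takes the place of $n^{-1/2}$. We study trials with $s$-smooth regressions, a local comparability condition on $\mu_1$, and a tail bound $P\{\mu_1(X)\le t\}\le Lt^\kappa$ with $\kappa<d/s$. A finite efficiency bound is guaranteed by $\kappa>1$. Estimation at the $\sqrt n$ rate requires

$$\kappa\ge\frac{s+d}{2s},$$

and this threshold exceeds one whenever $s<d$. Our lower bound applies to all estimators, including those that know the propensity score and the covariate distribution. A new estimator matches it up to a constant if $s>d/2$ or if the covariate distribution is known.

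Section 2 reviews earlier work. Section 3 gives the model, the lower bound, the estimator and its rate, and an example. Section 4 discusses what remains open. Proofs are in the Appendix.

## 2 Background

Small denominators have mostly been studied for propensity scores. Khan and Tamer (2010) showed that weak overlap can make the efficiency bound infinite, and Ma and Wang (2020) and Dorn (2025) developed inference under polynomial tail conditions. In that literature the denominator is typically modeled parametrically, or the regression being averaged is smooth in its own right. Here the denominator is nonparametric, and the ratio can oscillate arbitrarily fast near its zeros. Recent work on ratios, such as Ge and Díaz (2026) and Holzmann and Meister (2026), targets the ratio function itself.

The term $n^{-4s/(4s+d)}$ is classical for smooth functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). So are the quadratic and cubic corrections that we use where $\mu_1$ is large (Kerkyacharian and Picard, 1996; Robins et al., 2008). We claim no novelty for these.

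Where $\mu_1$ is small, we use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). The closest results concern differential entropy. Han et al. (2020) found its minimax rate over $L_p$-Lipschitz balls. For Hölder balls with $s\le2$, Jiao et al. (2018) proved a lower bound of the form of our third term with $\kappa=1$, and an upper bound larger by a power of $\log n$.

We avoid such a gap by estimating each factor of a high-degree polynomial at several resolutions, under a bound on the total resolution. This adapts the hyperbolic truncation of Robins et al. (2008) to products of about $\log n$ factors. We know of no earlier minimax rate for averages of PC with a vanishing denominator.

## 3 Deriving the minimax rate

We observe $n$ independent copies of $Z=(X,A,Y)$, where $X\in[0,1]^d$ has density $f$. The propensity score $\pi(x)=P(A=1\mid X=x)$ is known. For a fixed $c_*>0$, we assume $c_*\le f\le1/c_*$ and $c_*\le\pi\le1-c_*$. Neither $f$ nor $\pi$ need be smooth.

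### 3.1 Identification and model

Consistency, randomization and monotonicity ($Y^1\ge Y^0$) give $PC=\gamma=1-R$, where $R=\mu_0/\mu_1$ (Tian and Pearl, 2000). They also give

$$0\le\mu_0\le\mu_1\le1. \tag{1}$$

Conversely, any pair satisfying (1) arises from $Y^a=\mathbb 1\{U\le\mu_a(X)\}$ with $U$ uniform.

Let $m=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order at most $m$, plus the largest $(s-m)$-Hölder constant of a derivative of order $m$. The model $\mathcal P$ consists of the distributions that satisfy (1) and the following conditions.

1. **Smoothness:** $\|\mu_a\|_{C^s}\le L$ for $a=0,1$.

2. **Local comparability:** $\mu_1(x)\le L\{\mu_1(x')+|x-x'|^s\}$ for all $x,x'$.

   Up to the constant, this follows from Condition 1 if $s\le1$. It also follows if $s\le2$ and $\mu_1$ extends to a nonnegative $C^s$ function on $\mathbb R^d$: add the Taylor expansions at $x'\pm(x-x')$. For $s>2$ it requires $\mu_1$ to be flat near its zeros, in the spirit of Ray and Schmidt-Hieber (2017).

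3. **Tail:** $P\{\mu_1(X)\le t\}\le Lt^\kappa$ for all $t>0$.

   We take $0<\kappa<d/s$. If $\mu_1(x)\le t$, then Condition 2 gives $\mu_1\le2Lt$ on a set of volume of order $t^{d/s}$. Hence $\kappa>d/s$ would force $\mu_1$ to be bounded away from zero.

We write $\mathcal P_f$ for the members of $\mathcal P$ with covariate density $f$.

### 3.2 Projection

The projection of Cuellar and Kennedy minimizes $E[w(X)\{\gamma(X)-g(X;\beta)\}^2]$ for a chosen weight $w$ and model $g$. They reduce the problem to estimating the moment condition $E[h(\gamma-g)]$ at a fixed $\beta$, where $h=w\,\partial g/\partial\beta$. Since $E(hg)$ is the mean of a known function, the essential parameter is

$$\psi(P)=E\{h(X)\gamma(X)\}.$$

We take $h\in C^s$ to be known, scalar and not identically zero.

For a linear model $g=\beta^Tb(x)$, with $w,b\in C^s$ and $G=E(wbb^T)$ nonsingular, the projection is $\beta=G^{-1}E(wb\gamma)$. For fixed $f$, each coefficient has the form $\psi$. For unknown $f$, the matrix $G$ can be estimated at the $\sqrt n$ rate. Our rates therefore apply to each coefficient. The case $h=1$ is the projection onto a constant.

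### 3.3 Lower bound

Put $D=d/s$ and

$$\lambda=\Big(\frac{\log n}{n}\Big)^{1/(1+D)},\qquad \rho_n=\Big(\frac{\lambda}{\log^2n}\Big)^{\kappa},\qquad b_n=\max\{n^{-1/2},n^{-4/(4+D)}\}.$$

Then $r_n=\max(b_n,\rho_n)$ has the order displayed in the abstract.

**Theorem 3.1.** *Fix $s>0$, $0<\kappa<d/s$, $f$, $\pi$ and $h$. There are $L_0,c>0$ such that the following hold for $L\ge L_0$. Estimators may be randomized and may use $f$ and $\pi$.*

*(a) For all large $n$,*
$$\inf_{\hat\psi}\sup_{P\in\mathcal P_f}E|\hat\psi-\psi(P)|\ge c\,r_n .$$

*(b) For every sequence of estimators there is a single $P\in\mathcal P_f$ with*
$$\limsup_{n\to\infty}P\{|\hat\psi_n-\psi(P)|\ge c\rho_n\}\ge1/3 .$$

The scale $\lambda$ has a simple meaning. A smooth regression can fall from $\lambda$ to almost zero within a cube of side $\lambda^{1/s}$, and such a cube then contains only about $\log n$ cases. These cases are informative about polynomials in $(\mu_0,\mu_1)$ of degree at most about $\log n$. Such polynomials cannot resolve the ratio where $\mu_1<\lambda/\log^2n$, and that set can have probability of order $\rho_n$.

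### 3.4 Proposed estimator

Split the sample into four nearly equal parts, I to IV. A dyadic cube of level $j$ has side $2^{-j}$. The *level-$j$ fit* of $\mu_a$ from a group of observations is the least squares polynomial of degree at most $m$ on each such cube, computed from the units with $A=a$. Let $j_*$ be the largest integer with $2^{-j_*s}\ge\lambda$, and call the cubes of level $j_*$ *base cubes*. The constants $C_1,C_2,c_0,\epsilon$ below are chosen in the proof.

**Step 1: pilot.** From part I, compute the pilot $(\hat\mu_0,\hat\mu_1)$ of Lemma 5.2. Give each base cube $Q$ a height $t_Q$, the smallest of $1,\frac12,\frac14,\dots$ that is at least $C_1(\sup_Q\hat\mu_1+\lambda)$. If there is none, set $t_Q=1$. Call $Q$ *low* if $t_Q\le n^{-(1-\epsilon)/(1+D)}$, and *high* otherwise.

**Step 2: low cubes.** Let $T_K$ be the Chebyshev polynomial and put

$$F_K(y)=\frac{1-T_K(1-2y)}{2K^2y}.$$

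This polynomial has degree $K-1$. At $y=\sin^2\theta$ it equals $\sin^2(K\theta)/(K\sin\theta)^2$, so

$$F_K(0)=1,\qquad 0\le F_K(y)\le\min\{1,(K^2y)^{-1}\}\quad\text{on }[0,1]. \tag{2}$$

Take $K=\lceil c_0\log n\rceil$, $k_0=\lfloor\kappa\rfloor+1$, $J=(k_0+1)K$ and $M=C_2K$. Define

$$q(y)=(1-y)^KF_K(y)^{k_0},\qquad p(y)=\frac{1-q(y)}{y}=\sum_{k=0}^{J-1}p_ky^k .$$

Divide part II into nearly equal folds $l=0,\dots,J-1$. Let $\check\mu^{(l)}_j$ be the level-$j$ fit from fold $l$, of $\mu_0$ if $l=0$ and of $\mu_1$ otherwise. On a low cube of height $t$, put $\hat\Delta^{(l)}_0=\check\mu^{(l)}_{j_*}/t$ and $\hat\Delta^{(l)}_i=(\check\mu^{(l)}_{j_*+i}-\check\mu^{(l)}_{j_*+i-1})/t$ for $i\ge1$. We estimate $R(x)$ by

$$\hat T(x)=\sum_{k=0}^{J-1}p_k\sum_{i_0+\dots+i_k\le M}\ \prod_{l=0}^{k}\hat\Delta^{(l)}_{i_l}(x). \tag{3}$$

The constraint on $i_0+\dots+i_k$ allows a few factors at a fine resolution while keeping most at a coarse one.

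**Step 3: high cubes.** Here we use the influence-function correction of Cuellar and Kennedy. With $\hat R=\hat\mu_0/\hat\mu_1$, it is

$$\hat\xi(Z)=\hat R+\frac1{\hat\mu_1}\Big\{\frac{(1-A)(Y-\hat\mu_0)}{1-\pi}-\hat R\,\frac{A(Y-\hat\mu_1)}{\pi}\Big\}.$$

**Step 4: higher-order corrections.** If $s>d/2$, set $\hat\theta=0$. Otherwise we assume that $f$ is known and proceed as follows.

On a high cube of height $t$, put $\delta_a=(\mu_a-\hat\mu_a)/t$, $\hat u=\hat\mu_0/t$ and $\hat y=\hat\mu_1/t$. The order-$k$ term in the expansion of $R$ around the pilot is

$$(-1)^k\big(\hat u\,\hat y^{-k-1}\delta_1^k-\hat y^{-k}\delta_0\delta_1^{k-1}\big). \tag{4}$$

Define $z$ by $t=n^{-z/(1+D)}$, and put

$$\zeta=(D-\kappa)/2,\qquad \omega_t=(nb_n^2)^{-(1-z)}t^{\zeta}\le1 .$$

For $k=2,3$, divide the cube into dyadic cubes of volume $v_k\asymp\omega_t^{1/(k-1)}/(nt)$. Let $\Pi$ be the $L_2(P_X)$ projection onto piecewise polynomials of degree at most $m$ on them, with kernel $\Pi(x,x')$.

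From part IV draw three disjoint groups whose sizes are independent Poisson variables with mean $n'=n/24$. In (4), replace the $l$th factor $\delta_a$ by

$$\hat\delta^{(l)}_a(x)=\frac1t\Big\{\frac1{n'}\sum_{i\in\text{group }l}\Pi(x,X_i)\frac{\mathbb 1(A_i=a)Y_i}{P(A=a\mid X_i)}-\Pi\hat\mu_a(x)\Big\}.$$

Multiply by $h$, integrate against $P_X$, and sum over high cubes and $k=2,3$. Call the result $\hat\theta$.

Our estimator is

$$\hat\psi=\mathbb P_n^{\rm III}\big[h(X)\{1-\hat T(X)\mathbb 1_{\rm low}(X)-\hat\xi(Z)\mathbb 1_{\rm high}(X)\}\big]-\hat\theta,$$

where $\mathbb P_n^{\rm III}$ averages over part III. We truncate it to $[-\|h\|_\infty,\|h\|_\infty]$, and set it to zero if some step is undefined.

### 3.5 Asymptotic properties

**Theorem 3.2.** *Let $s>0$, $0<\kappa<d/s$, $L>0$ and $h\in C^s$.*

*(a) If $s>d/2$, then $\hat\psi$ does not use $f$, and $\sup_{P\in\mathcal P}E\{\hat\psi-\psi(P)\}^2\le Cr_n^2$.*

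*(b) If $s\le d/2$ and $f$ is known, then $\sup_{P\in\mathcal P_f}E\{\hat\psi-\psi(P)\}^2\le Cr_n^2$.*

For $L\ge L_0$, the minimax rate in both settings is therefore $r_n$. It equals $n^{-1/2}$ if and only if $s\ge d/4$ and $\kappa\ge(s+d)/(2s)$.

### 3.6 Example: A finite efficiency bound without $\sqrt n$ estimation

**Corollary 3.3.** *Let $d/2<s<d$, $1<\kappa<(s+d)/(2s)$ and $L\ge L_0$, and project onto a constant with $w=1$. There are nuisance estimators such that, at every $P\in\mathcal P_f$:*

1. *the efficient influence function has finite variance;*
2. *the estimated influence function converges to it in $L_2(P)$, in probability;*
3. *$\|\hat\mu_a-\mu_a\|_\infty=o_P(n^{-1/4})$ for $a=0,1$.*

*Nevertheless, for every sequence of estimators $\hat\beta_n$ there is a $P\in\mathcal P_f$ at which $\sqrt n(\hat\beta_n-\beta)$ is not bounded in probability.*

The large-sample theorem of Cuellar and Kennedy (2018), in its sample-splitting form, thus needs a further hypothesis on $\mu_1$. Integrability of $1/\mu_1$ cannot serve as that hypothesis, for their estimator or any other. For instance, with $d=8$ and $s=5$, the efficiency bound is finite for $\kappa>1$, but the $\sqrt n$ rate requires $\kappa\ge1.3$.

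## 4 Discussion

We found the rate at which a linear projection of PC can be estimated in a trial when the risk under exposure can approach zero. The obstruction is a set of small probability on which cases are too sparse to determine the ratio. The variance of the influence function does not reveal it.

The difficulty comes from fixing the weight in advance. If the projection is weighted by $\mu_1$, then $E(\mu_1h\gamma)=E\{h(\mu_1-\mu_0)\}$, which a trial estimates at the $\sqrt n$ rate without Conditions 1–3. That projection describes PC among people who would be cases if exposed. It may be the better target when low-risk groups are a concern.

Our results have several limits. The lower bound remains valid in larger models, but we have not matched it when $\pi$ is unknown, when $f$ is unknown and $s\le d/2$, or when Condition 2 is dropped. We do not treat $\kappa=d/s$. For nonlinear working models, such as the logistic one, our statements concern the moment condition at a fixed $\beta$ and not the coefficients. Finally, the estimator uses $s$, $\kappa$ and $L$, and its pilot searches a finite net. Its purpose is to establish the rate, and a practical adaptive version remains to be found.

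## 5 Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $P$ and may change from line to line. We write $|Q|$ for volume. We will often use $\log n/n=\lambda^{1+D}$.

### 5.1 Proof of Theorem 3.1

We begin with a moment-matching lemma.

**Lemma 5.1.** *Let $V$ have density $\kappa y^{\kappa-1}$ on $(0,1]$. For every $K\ge1$ there is a measurable $\sigma$ with $|\sigma|\le1$ such that $E\{\sigma(V)V^k\}=0$ for $k=1,\dots,K$ and $E\sigma(V)\ge cK^{-2\kappa}$.*

*Proof.* By Hahn–Banach duality in $L_1$, it suffices to show that $E|q(V)|\ge cK^{-2\kappa}$ for every polynomial $q$ of degree at most $K$ with $q(0)=1$.

Let $\tilde q$ have degree at most $2K$, with $\tilde q(0)=1$. Markov's inequality gives $\|\tilde q'\|_\infty\le8K^2\|\tilde q\|_\infty$ on $[0,1]$. Hence $|\tilde q|\ge1/2$ on an interval of length $1/(16K^2)$ next to its maximizer.

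If $\kappa\ge1$, take $\tilde q=q$. The interval has probability at least $(16K^2)^{-\kappa}$, which gives the claim.

If $\kappa<1$, take $\tilde q=qF_K$. By (2), $F_K(y)\le(K^2y)^{\kappa-1}$. Therefore

$$\frac1{32K^2}\le\int_0^1|q|F_K\le K^{2\kappa-2}\int_0^1|q(y)|y^{\kappa-1}dy. \qquad\square$$

**I) Construction.** After changing the sign of $h$ if necessary, there is an interior point $x_0$ near which $h\ge c$. Start from $\mu_1=v$ and $\mu_0=v/2$, where

$$v(x)=\tfrac12\big(|x-x_0|/\sqrt d\big)^{d/\kappa}.$$

We modify these functions on $S_n=x_0+[\lambda^{\kappa/d},2\lambda^{\kappa/d}]^d$, where $v\asymp\lambda$. Divide $S_n$ into $N\asymp\lambda^{\kappa-D}$ equal cells of side $\ell\asymp\lambda^{1/s}$. Since $\kappa<D$, the number $N$ grows as a power of $n$.

Fix smooth functions $\phi_0$ and $\chi$ from the unit cube to $[0,1]$. The first equals one near the boundary and zero on $[1/4,3/4]^d$. The second is nonzero and supported in $[1/4,3/4]^d$. Put $\phi=1-\phi_0^{\lceil s\rceil}$, and let a subscript $i$ denote rescaling to cell $i$. Given $V_i\in(0,1]$ and $B_i\in\{0,1\}$, set on cell $i$

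$$\mu_1=v\,(1-\phi_i+\phi_iV_i),\qquad \mu_0=\tfrac12\mu_1+\tfrac14v\chi_iV_iB_i .$$

Since $\phi_i=1$ on the support of $\chi_i$, we have $\gamma=\frac12-\frac14\chi_iB_i$. In particular (1) holds.

Let $K=\lceil C_K\log n\rceil$ for a large constant $C_K$. Under the priors $H_+$ and $H_-$, the pairs $(V_i,B_i)$ are independent, $V_i$ has the density of Lemma 5.1, and $P(B_i=1\mid V_i)=\{1\pm\sigma(V_i)\}/2$.

**II) Membership in the model.** The function $v$ lies in $C^s$ because $d/\kappa>s$. Each modification is supported inside its cell and has $C^s$ norm at most $C\lambda\ell^{-s}\le C$. The supports are disjoint, so Condition 1 holds for large $L$.

For Condition 2, let $\Lambda=v^{1/s}\max\{\phi_{0,i}^{\lceil s\rceil/s},V_i^{1/s}\}$ on cell $i$, and $\Lambda=v^{1/s}$ elsewhere. Then $\Lambda^s\le\mu_1\le2\Lambda^s$. The function $\Lambda$ is continuous across cell boundaries. It has a bounded Lipschitz constant, because $v^{1/s}$ is Lipschitz and is at most $C\ell$ on $S_n$. Condition 2 follows.

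For Condition 3, we use the inequality of Daniels (1945): the empirical distribution function $\mathbb F$ of independent uniform variables satisfies $P\{\sup_u\mathbb F(u)/u>a\}\le1/a$. Since $V_i^\kappa$ is uniform, the event

$$\mathcal G=\big\{\#\{i:V_i\le y\}\le10Ny^\kappa\text{ for all }y>0\big\}$$

has probability at least $0.9$. On cell $i$ we have $\mu_1\ge c\lambda V_i$. So on $\mathcal G$,

$$P_X(S_n\cap\{\mu_1\le t\})\le C\ell^dN(t/\lambda)^\kappa\le Ct^\kappa. \tag{5}$$

Also $P_X(v\le t)\le Ct^\kappa$. Thus, on $\mathcal G$, the distribution belongs to $\mathcal P_f$ whenever $L\ge L_0$.

**III) The two priors cannot be distinguished.** Generate the outcome of a unit in cell $i$ in two stages. First flag the unit with probability $v(X)\phi_i(X)$. Then draw $Y$ with the following success probability.

| | $A=1$ | $A=0$ |
|---|---|---|
| Flagged | $V_i$ | $V_i/2+\chi_iV_iB_i/4$ |
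| Not flagged | $v(1-\phi_i)/(1-v\phi_i)$ | $v(1-\phi_i)/\{2(1-v\phi_i)\}$ |

This reproduces $\mu_1$ and $\mu_0$. The joint law of the covariates, exposures and flags does not involve $(V_i,B_i)$. Given them, the likelihood factors over cells. The factor for cell $i$ is a polynomial in $(V_i,V_iB_i)$ whose degree is at most the number of flagged units in the cell.

A nonconstant monomial in these two variables has the form $V_i^k$ or $V_i^kB_i$ with $k\ge1$. By Lemma 5.1, it has the same mean under both priors if $k\le K$. The two mixtures therefore agree on the event that no cell has more than $K$ flagged units.

The number of flagged units in a cell is binomial with mean at most $Cn\lambda\ell^d\le C\log n$. Hence the total variation distance between the mixtures is at most $N(eC\log n/K)^K$, which tends to zero for large $C_K$. After conditioning both priors on $\mathcal G$, the distance is at most $0.2+o(1)$.

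**IV) Separation.** Up to an additive constant, $\psi=-\frac14\sum_iB_i\int h\chi_i\,dP_X$. Its means under $H_+$ and $H_-$ differ by

$$\tau_n\ge cN\ell^dK^{-2\kappa}\ge c\rho_n .$$

Its standard deviation under either prior is at most $C\ell^d\sqrt N\asymp\lambda^{(\kappa+D)/2}=o(\rho_n)$. So it lies within $\tau_n/4$ of the corresponding mean with probability $1-o(1)$, and this remains true after conditioning on $\mathcal G$.

Any estimator defines a test that selects the nearer mean. By Step III, this test has average error probability at least $0.4-o(1)$. Under the equal mixture of the two conditioned priors, we conclude that

$$\Pr\{|\hat\psi_n-\psi|\ge\tau_n/4\}\ge1/3. \tag{6}$$

This proves the term $\rho_n$ in (a). Steps III and IV do not use the values of the regressions outside $S_n$, so (6) holds for any fixed choice of those values.

**V) A single distribution.** On $\mathcal G$, every $V_i$ is at least $(10N)^{-1/\kappa}$. Hence $\mu_1\ge t_n:=c\lambda(10N)^{-1/\kappa}$ on $S_n$, where we may take $c\le1$. Choose $n_1<n_2<\cdots$ growing so fast that the sets $S_{n_k}$ are disjoint and the value of $\lambda$ at $n_{k+1}$ is at most $t_{n_k}/2$. Make all the modifications at once, drawing each independently from its mixed prior.

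The bounds for Conditions 1 and 2 in Step II are uniform over finitely many modifications, and they pass to the limit. For Condition 3, fix $t$ and let $k$ be the first index with $t_{n_k}\le t$. The earlier sets contribute nothing to $P_X(\mu_1\le t)$. The set $S_{n_k}$ contributes at most $Ct^\kappa$, by (5). The later sets have total probability at most $Ct_{n_k}^\kappa\le Ct^\kappa$. So every draw lies in $\mathcal P_f$, after enlarging $L_0$.

Conditioning on all but the $k$th modification shows that (6) holds at every $n=n_k$ under this one prior. By the reverse Fatou lemma, the prior mean of

$$\limsup_kP\{|\hat\psi_{n_k}-\psi(P)|\ge c\rho_{n_k}\}$$

is at least $1/3$. Some $P$ attains at least the mean, which proves (b).

**VI) The term $b_n$.** This part is standard. Let $P_0$ have $\mu_1=1/2$ and $\mu_0=1/4$, and fix a cube on which $h\ge c$. Adding to $\mu_0$ a bump of height $cn^{-1/2}$ on this cube and applying Le Cam's two-point method gives the bound $cn^{-1/2}$.

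Now let $D>4$. Divide the cube into $k\asymp n^{2D/(4+D)}$ cells. Add $e=a\sum_i\xi_i\chi_i$ to $\mu_1$, where the $\xi_i$ are independent random signs and $a=c'k^{-1/D}$. These distributions lie in $\mathcal P_f$ for large $L$. With $\xi'$ an independent copy of $\xi$, the chi-squared divergence of their mixture from $P_0^n$ is

$$E\Big\{1+4a^2\sum_i\xi_i\xi_i'E(\pi\chi_i^2)\Big\}^n-1\le\exp(Cn^2a^4/k)-1,$$

which is small for small $c'$.

Here $\gamma=\frac12+e-2e^2/(1+2e)$. The linear term changes $\psi$ by a centered variable with standard deviation $O(a/\sqrt k)=o(a^2)$. The last term lowers $\psi$ by at least $ca^2\asymp n^{-4/(4+D)}$. The testing argument of Step IV completes the proof of (a). $\square$

### 5.2 Proof of Theorem 3.2

**I) Local fits.** Take $c_0\le1$. Then part I and each fold of part II have size $n'\ge cn/\log n$. Consider one such group, one exposure arm, and a dyadic cube $Q$ of level $j$ with $|Q|\ge(\log n)^3/n$. In coordinates rescaled to $Q$, the expected Gram matrix of the monomials has eigenvalues of order $n'|Q|\ge c\log^2n$.

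By Bernstein's inequality and a union bound, all these empirical Gram matrices have eigenvalues of the same order, with probability at least $1-1/n$. We work on this event and condition on the covariates and exposures in parts I and II.

A fitted value $\check\mu_{a,j}(x)$, for $x\in Q$, is then a linear combination of $O(n'|Q|)$ independent outcomes with weights $O\{1/(n'|Q|)\}$. The fit reproduces polynomials of degree $m$. Using $\mu_a\le\mu_1$, we get

$$|E\check\mu_{a,j}(x)-\mu_a(x)|\le C2^{-js},\qquad \operatorname{var}\check\mu_{a,j}(x)\le\frac{C\sup_Q\mu_1}{n'|Q|}. \tag{7}$$

**II) The pilot.** We need a pilot whose error shrinks with $\mu_1$. Rates of this kind appear in Patschkowski and Rohde (2016).

**Lemma 5.2.** *There is an estimator $(\hat\mu_0,\hat\mu_1)$ that satisfies (1) and Conditions 1 and 2, does not use $f$, and has the following property. With probability at least $1-2/n$, uniformly in $x$ and $a$,*

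$$\hat\mu_1+\lambda\asymp\mu_1+\lambda,\qquad|\hat\mu_a-\mu_a|\le C(\mu_1+\lambda)^{1/(2+D)}\lambda^{(1+D)/(2+D)}. \tag{8}$$

*Proof.* The pairs that satisfy (1) and Conditions 1 and 2 form a totally bounded set in the supremum norm. Fix a finite $1/n$-net inside it. Call a pair $\mu'$ *compatible* if, for $a=0,1$ and every cube $Q$ of level $j\le j_*$, the fits from part I satisfy

$$\sup_Q|\check\mu_{a,j}-\mu'_a|\le C_0\Big[2^{-js}+\Big\{\frac{(\sup_Q\mu'_1+\lambda)\log n}{n|Q|}\Big\}^{1/2}\Big].$$

On these cubes $\log n/(n|Q|)\le\lambda$. Apply (7), Bernstein's inequality for each polynomial coefficient, and a union bound. For large $C_0$, both $\mu$ and its nearest net point are compatible with conditional probability at least $1-1/n$. Let $\hat\mu$ be the first compatible net point, or the first net point if there is none.

Fix $x$. Put $t=\lambda+\max\{\mu_1(x),\hat\mu_1(x)\}$ and $e=t^{1/(2+D)}\lambda^{(1+D)/(2+D)}$, so that $\lambda\le e\le t$. Take the cube $Q\ni x$ of a level $j\le j_*$ with $2^{-js}\asymp e$. By Condition 2, both $\mu_1$ and $\hat\mu_1$ are at most $Ct$ on $Q$. Compatibility of $\mu$ and $\hat\mu$ gives

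$$|\hat\mu_a(x)-\mu_a(x)|\le C\{e+(t\lambda^{1+D}e^{-D})^{1/2}\}=2Ce .$$

By Young's inequality, $2Ce\le t/2+C'\lambda$. Hence $t\asymp\mu_1(x)+\lambda\asymp\hat\mu_1(x)+\lambda$, and (8) follows. $\square$

From now on we also condition on part I and assume (8). For large $C_1$, (8) and Condition 2 imply that every base cube satisfies

$$\max\Big(\lambda,\sup_Q\mu_1\Big)\le t_Q\le C\Big(\inf_Q\mu_1+\lambda\Big). \tag{9}$$

By Condition 3, the cubes of height at most $t$ have total probability at most $Lt^\kappa$. In particular, the low cubes have total probability at most $L\lambda^\kappa n^{\epsilon\kappa}$.

**III) Low cubes.** On a low cube of height $t$, put $u=\mu_0/t$ and $y=\mu_1/t\in[0,1]$. We bound the approximation error, the truncation error and the variance in turn.

*Approximation.* We have $R-u\,p(y)=R\,q(y)$, and $0\le R\le1$ by monotonicity. By (9), $y\ge c\mu_1/(\mu_1+\lambda)$. Using (2) where $\mu_1\le\lambda$, and the factor $(1-y)^K$ elsewhere,

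$$q(y)\le\min\Big\{1,\Big(\frac{C\lambda}{K^2\mu_1}\Big)^{k_0}\Big\}+e^{-c_1K},$$

for a constant $0<c_1\le1$. Since $k_0>\kappa$, summing Condition 3 over dyadic ranges of $\mu_1$ shows that the first term has expectation at most $C(\lambda/K^2)^\kappa$. Thus

$$\int_{\rm low}|R-u\,p(y)|\,dP_X\le C(\lambda/K^2)^\kappa+L\lambda^\kappa n^{\epsilon\kappa}e^{-c_1K}. \tag{10}$$

*Truncation.* The polynomial $q$ has degree at most $J$ and is bounded by one on $[0,1]$. By the Bernstein–Walsh inequality it is bounded by $7^J$ on the complex unit disc. Cauchy's estimate then gives $|p_k|\le7^J$.

Our choice of $c_0$ below ensures that (7) applies up to level $j_*+M$. Let $\Delta^{(l)}_i=E\hat\Delta^{(l)}_i$ for $i\le M$. Define $\Delta^{(l)}_{M+1}$ so that $\sum_{i\le M+1}\Delta^{(l)}_i$ equals $u$ for $l=0$ and $y$ for $l\ge1$, and set the later terms to zero. By (7) and (9), $|\Delta^{(l)}_i|\le C2^{-is}$ for all $i$.

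Expanding $uy^k$ gives the sum of $\prod_l\Delta^{(l)}_{i_l}$ over all multi-indices. Since the folds are independent, $E\hat T$ keeps exactly the terms with $\sum_li_l\le M$. On the remaining terms, $2^{-s\sum i_l}\le2^{-sM/2}2^{-s\sum i_l/2}$. Hence

$$|E\hat T-u\,p(y)|\le J\,7^J\,2^{-sM/2}\Big(\frac{C}{1-2^{-s/2}}\Big)^J\le e^{-K} \tag{11}$$

if $C_2$ is a large enough integer.

*Variance.* We have $n|Q|t\ge\log n$ and $J\le C\log n$, so (7) gives $E(\hat\Delta^{(l)}_i)^2\le C2^{id}$. Each product in (3) therefore has second moment at most $C^{k+1}2^{dM}$, and for each $k$ there are at most $2^{M+k+1}$ products. It follows that $E\hat T(x)^2\le C_3^{2K}$. None of $c_1$, $C_2$ and $C_3$ depends on $c_0$ or $\epsilon$.

The integrals $\int_Qh\hat T\,dP_X$ use disjoint sets of outcomes, so they are independent across base cubes. Their total variance is at most

$$C\sum_{Q\text{ low}}|Q|^2C_3^{2K}\le C\lambda^{D+\kappa}n^{\epsilon\kappa}C_3^{2K}. \tag{12}$$

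Averaging over part III adds a variance of at most $Cn^{-1}\lambda^\kappa n^{\epsilon\kappa}C_3^{2K}$, which is smaller.

*Choice of constants.* First take $c_0$ so small that $C_3^{2K}\le\lambda^{-(D-\kappa)/2}$ and $2^{dM}\le\lambda^{-1/2}$. The second inequality makes all cubes used in (3) large enough for (7). Then take $\epsilon\in(0,1)$ so small that $n^{\epsilon\kappa}\le\min\{e^{c_1K/2},\lambda^{-(D-\kappa)/4}\}$. By (10)–(12), the low cubes contribute bias $O(\rho_n)$ and variance $o(\rho_n^2)$.

**IV) High cubes.** Let $Q$ have height $t=n^{-z/(1+D)}$, where $0\le z<1-\epsilon$. Since $t/\lambda\to\infty$, (9) gives $\mu_1\asymp t$ on $Q$. By Condition 2, the same holds on a dyadic cube $\tilde Q\supset Q$ whose side is a small constant times $t^{1/s}$. On $\tilde Q$, (8) gives $\hat\mu_1\asymp t$ and

$$|\delta_a|\le C\eta_t,\qquad\text{where }\eta_t=n^{-(1-z)/(2+D)}\log n=o(1).$$

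The function $E(\hat\xi\mid X)$ is the first-order Taylor polynomial of $R$ around the pilot, and $E(\hat\xi^2\mid X)\le C/t$. In case (a), the cubes of height $t$ therefore contribute

$$\text{bias}\le Ct^\kappa\eta_t^2,\qquad\text{variance}\le Ct^\kappa/(nt). \tag{13}$$

In case (b), adding the terms (4) for $k=2,3$ leaves a Taylor remainder of order $\eta_t^4$. It remains to study the estimates of those terms. Each term has the form $\int G\prod_{l=1}^k\delta_{a_l}\,dP_X$, where $G$ is $\pm h$ times a product of powers of $\hat u$ and $1/\hat y$. The fine cubes fit inside base cubes, because $v_k\le C/(n\lambda)=o(\lambda^D)$. Since $f$ is bounded above and below, $|\Pi(x,x')|\le C/v_k$.

*Bias.* The estimate has mean $\int G\prod_l\Pi\delta_{a_l}\,dP_X$. Rescale $\tilde Q$ to the unit cube. There $\mu_a/t$ and $\hat\mu_a/t$ have bounded supremum norms and bounded Hölder constants of top order. By interpolation they have bounded $C^s$ norms, and so do $G$ and $\delta_a$. The standard product inequality

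$$\|g_1g_2\|_{C^s}\le C\big(\|g_1\|_\infty\|g_2\|_{C^s}+\|g_2\|_\infty\|g_1\|_{C^s}\big)$$

shows that $G\delta_a$ has norm $O(1)$ and $G\delta_a\delta_{a'}$ has norm $O(\eta_t)$. A function of rescaled norm $B$ is uniformly within $CB\varrho_k$ of its projection, where $\varrho_k=v_k^{1/D}/t$.

Write $\Pi\delta_{a_l}=\delta_{a_l}-e_l$, so that $|e_l|\le C\min(\varrho_k,\eta_t)$, and expand the product. The terms with at least two factors $e_l$ are $O(\varrho_k^2\eta_t^{k-2})$. A term with one such factor is $e_l\Gamma$, where $\Gamma=G\prod_{l'\ne l}\delta_{a_{l'}}$. By orthogonality,

$$\Big|\int_Qe_l\Gamma\,dP_X\Big|=\Big|\int_Qe_l(\Gamma-\Pi\Gamma)\,dP_X\Big|\le C|Q|\varrho_k^2\eta_t^{k-2}.$$

We have $\varrho_2\asymp(\omega_t/n^{1-z})^{1/D}$ and $\varrho_3^2\asymp\varrho_2n^{-(1-z)/D}\le\varrho_2\eta_t$. Hence $\varrho_3^2\eta_t\le C(\varrho_2^2+\eta_t^4)$.

*Variance.* Treat the three groups as independent Poisson samples. This changes the experiment only when their sizes sum to more than the size of part IV, an event of probability at most $e^{-cn}$. The contributions of distinct fine cubes are then independent.

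Since $ntv_k\le C$, we have $E\{\hat\delta^{(l)}_a(x)^2\}\le C/(ntv_k)$. One fine cube thus has variance at most $Cv_k^2(ntv_k)^{-k}$. At height $t$ there are at most $Ct^\kappa/v_k$ fine cubes, and $(ntv_k)^{k-1}\asymp\omega_t$. Altogether, in case (b), the cubes of height $t$ contribute

$$\text{bias}\le Ct^\kappa(\varrho_2^2+\eta_t^4),\qquad\text{variance}\le\frac{Ct^\kappa}{nt\,\omega_t}. \tag{14}$$

**V) Summing over heights.** Put $W_t=b_n^{1-z}t^\kappa$. Using $n^{-z}=t^{1+D}$ and $(nb_n)^{-4/D}\le b_n$, we obtain

$$\frac{t^\kappa}{nt}\le\frac{t^\kappa}{nt\,\omega_t}=W_t^2\,t^{\zeta},\qquad t^\kappa\varrho_2^2\le CW_t\,t^{2\zeta/D}. \tag{15}$$

For every $D$ we have $n^{-4/(2+D)}\le b_nn^{-c}$. In case (a), where $D<2$, we also have $n^{-2/(2+D)}\le b_nn^{-c}$. Since $1-z>\epsilon$, the terms $t^\kappa\eta_t^4$ in (14) and $t^\kappa\eta_t^2$ in (13) are at most $W_tn^{-c\epsilon}\log^4n$.

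Finally, $t^\kappa\le\lambda^{\kappa z}=\rho_n^z(\log n)^{2\kappa z}$, so

$$W_t\le r_n(\log n)^{2\kappa z}.$$

For any fixed $\alpha>0$ and large $n$, we have $(\log n)^{2\kappa z}\le t^{-\alpha}$. Taking $\alpha$ small, the bounds in (15) sum over dyadic $t\le1$ as geometric series, to $O(r_n^2)$ and $O(r_n)$ respectively. The remaining bias terms sum to $o(r_n)$, because there are $O(\log n)$ heights and each term gains a power of $n$.

The average of $h$ over part III has variance $O(1/n)$. The excluded events have total probability $O(1/n)$, and the truncated estimator is bounded. Since $1/n\le r_n^2$, the mean squared error is $O(r_n^2)$. $\square$

### 5.3 Proof of Corollary 3.3

Use the true $\pi$, and estimate $(\mu_0,\mu_1)$ by $\hat\mu_0$ and $\max(\hat\mu_1,\lambda)$ from Lemma 5.2. By (8), the supremum errors are $O_P\{(\log n/n)^{1/(2+D)}\}$. This is $o_P(n^{-1/4})$ because $D<2$.

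On the event (8), the estimate of $\mu_1$ is at least $c\mu_1$ and at least $\hat\mu_0$. The true and estimated uncentered influence functions are therefore bounded by $C\{1+Y/\mu_1(X)\}$. This envelope is square integrable, since $E(Y/\mu_1^2)\le E(1/\mu_1)<\infty$ for $\kappa>1$. Wherever $\mu_1>0$, the estimated influence function converges to the true one, uniformly over pilots satisfying (8). Dominated convergence gives convergence in $L_2(P)$.

Because $s<d$, we have $\kappa<(s+d)/(2s)<d/s$, so Theorem 3.1 applies with $h=1$. Because $\kappa/(1+D)<1/2$, we have $\sqrt n\rho_n\to\infty$. Part (b) of that theorem gives the last claim. $\square$
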